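# The Price of Noise in Long-Horizon Robust Forecasting of Sequences with Periodically Stationary Multiple Seasonal Increments and Cointegrated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimax linear forecast, $N$ steps ahead, of a sequence with periodically stationary multiple seasonal increments of positive orders with sum $d$. The increments have prescribed power and unknown spectral density, and the observations contain uncorrelated noise. We find, with the exact constant, the asymptotic amount that the noise adds to the minimax error. For a known continuous positive definite noise density it has order $N^{2d-(2d+1)/(2d+2)}$. For first differences this is $N^{5/4}$, although noise adds only a bounded amount to the forecast error of a random walk. The orders may be fractional. Under stated regularity conditions, corresponding formulas are obtained for long memory noise, cointegrated sequences, a strip class, and the trace versions of the $L_1$-neighbourhood and (for $d>1/2$) contamination classes.

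**Keywords:** periodically stationary increments, fractional integration, cointegration, minimax forecast, forecast horizon, least favourable spectral density

**AMS Subject Classification:** Primary: 60G25, 60G35; Secondary: 62M20, 47B35, 93E10

## 1 Introduction

Seasonal time series are commonly reduced to stationary ones by an operator
$$\chi(B)=(1-B^{s_1})^{d_1}\cdots(1-B^{s_r})^{d_r},\tag{1}$$
where $B$ is the backward shift (see the book by Box and Jenkins [1]). Fractional orders describe long memory. Luz and Moklyachuk [11] combined such operators with periodic correlation in the sense of Gladyshev [6], obtaining sequences with periodically stationary generalized multiple (GM) increments.

Minimax forecasting began with the paper by Grenander [7]. He showed that, when only the power of a process is known, the minimax error is the largest eigenvalue of an operator. Other classes of spectra were treated by Hosoya [9] and Franke [5]; see also the survey by Kassam and Poor [10]. The work closest to ours is the paper by Luz and Moklyachuk [12], which treats GM increments observed with noise, and cointegrated sequences. It gives systems of equations for the least favourable densities but does not evaluate the minimax error. To our knowledge, the dependence of that error on the horizon has not been studied.

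We ask how much of the minimax error of a distant forecast is due to the noise. For a random walk in white noise, the noise adds at most its own variance at any horizon. The minimax answer is quite different. Let the sequence be scalar, let its increments have variance $p$, and let the noise density $g$ be continuous and positive. Put $d=\sum d_j$, $S=\prod s_j^{d_j}$ and $\ell=\gcd(s_1,\dots,s_r)$. Without noise, the minimax error at horizon $N$ is $p\gamma_N^2$, where $\gamma_N\asymp N^d$ is the norm of a triangular Toeplitz matrix. We prove that with noise it is
$$p\gamma_N^2+(1+o(1))\,\frac{\gamma_N^2}{\pi\theta(1-\theta)}\Big(\frac{2dp}{N}\Big)^{\theta}\Big(S^2\sum_{k=0}^{\ell-1}g\big(\tfrac{2\pi k}{\ell}\big)\Big)^{1-\theta},\qquad \theta=\frac{2d+1}{2d+2}.$$
For periodic sequences we treat the four power constraints of [12]. Under the trace constraints, each value of $g$ is replaced by an explicit nonlinear mean of the eigenvalues of a matrix. For noise in an $L_1$-neighbourhood, the exponent $\theta$ becomes $2d/(2d+1)$. For a contaminated signal with $d>1/2$, it becomes $1/2$.

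Several tools are borrowed. The passage from Toeplitz matrices to integral operators is due to Widom, and the first-order behaviour of $\gamma_N$ is contained in the results of Böttcher and Virtanen [3] (see also Böttcher and Dörfler [2]). Lemma 3.3 is a form of the Bode-type integral of Middleton [13]. The function $\Phi$ of Subsection 3.3 also occurs in the work of Guionnet and Maïda [8] on rank one spherical integrals.

Section 2 describes the sequences, the forecasts and the classes of densities. Section 3 studies the noise-free extremal polynomial and uses it to construct good forecasts and unfavourable densities. Section 4 matches the two constructions in each class.

## 2 Stochastic sequences with periodically stationary GM increments observed with noise

### 2.1 The increment operator

Throughout, $z=e^{-i\lambda}$ and $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F\,d\lambda$. The letters $C,c$ denote positive constants independent of $N$.

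In (1), the $s_j$ are positive integers, which absorb the increment steps of [12], and the $d_j$ are positive reals. The numbers $d,S,\ell$ are as in the Introduction. Call
$$\mathcal M=\{2\pi k/\ell:\ 0\le k<\ell\}$$
the set of *dominant frequencies*, and let $\omega(\lambda)$ be the distance from $\lambda$ to $\mathcal M$ modulo $2\pi$. Near $\nu\in\mathcal M$ we have $|\chi(z)|\sim S|\lambda-\nu|^d$. All other zeros of $\chi$ have order less than $d$. Put
$$\varphi(z)=1/\chi(z)=\sum_{k\ge0}\varphi(k)z^k,\qquad \varphi_N(z)=\sum_{k<N}\varphi(k)z^k .$$
The coefficients $\varphi(k)$ are nonnegative, and we set $\varphi(k)=0$ for $k<0$.

Cutting a sequence with periodically stationary GM increments into blocks of length $T$, the period, gives a $T$-dimensional sequence $\vec\xi(m)$ for which $\chi(B)\vec\xi(m)$ is stationary [12, Section 2]. We denote the spectral density of these increments by $f$, normalized so that their covariance matrix is $\langle f\rangle$. In the notation of [12], our $f$ is $|\chi|^2|\beta^{(d)}|^{-2}f$. The noise $\vec\eta(m)$ is stationary, uncorrelated with $\vec\xi$, and has density $g$. All means are zero.

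### 2.2 Forecasts and their errors

Fix a nonzero row vector $a$. We forecast $a\vec\xi(N-1)$ from the values $\vec\zeta(m)=\vec\xi(m)+\vec\eta(m)$, $m\le-1$. A coordinate vector $a$ selects one season of the period.

For integer orders, the forecasts of [12, Section 3.1] have the form
$$a(1-\varphi_N\chi)(B)\,\vec\zeta(N-1)-H(B)\chi(B)\,\vec\zeta(-1),$$
where $H$ is a causal row filter. The first term involves only observed values. Put $E=a\varphi_N+z^NH$. The mean square error is
$$\Delta(E;f,g)=\langle EfE^*\rangle+\langle(a-\chi E)\,g\,(a-\chi E)^*\rangle .\tag{2}$$
We let $E$ range over the set $\mathcal E_N$ of bounded analytic row functions in the disc whose first $N$ Taylor coefficients are those of $a\varphi$. For fixed $f,g$, the infimum over $\mathcal E_N$ is the optimal error, since polynomial filters are dense.

For fractional orders we take (2) as the definition of the error. It is the same formula, written for the integer part of $\chi$, after the fractional factor has been absorbed into $E$ and $f$.

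### 2.3 Classes of densities and minimax errors

The power constraints of [12] are
$$\mathcal D_{f0}^1:\ \langle f\rangle=P,\qquad \mathcal D_{f0}^2:\ \langle \operatorname{Tr}f\rangle=p,\qquad \mathcal D_{f0}^3:\ \langle f_{kk}\rangle=p_k\ \ (1\le k\le T),\qquad \mathcal D_{f0}^4:\ \langle \operatorname{Tr}B_1f\rangle=p .$$
Here $p,p_k>0$, and $P,B_1$ are positive definite.

**Definition 2.1.** For a class $\mathcal D$ of pairs $(f,g)$, put
$$\underline\Delta_N=\sup_{\mathcal D}\inf_{\mathcal E_N}\Delta\ \le\ \overline\Delta_N=\inf_{\mathcal E_N}\sup_{\mathcal D}\Delta .$$
A statement about $\Delta_N$ means that it holds for both quantities.

Our lower bounds therefore apply even to a forecaster who is told the densities. We allow complex sequences. For real $a$ and convex classes invariant under $f(\lambda)\mapsto\overline{f(-\lambda)}$, $g(\lambda)\mapsto\overline{g(-\lambda)}$, averaging shows that restricting to real sequences changes neither value.

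**Definition 2.2.** A bounded nonnegative definite matrix function $G$ is *of order $b\ge0$* if, for every $\nu\in\mathcal M$, the limit
$$G_\nu=\lim_{\lambda\to\nu}|\lambda-\nu|^{-2b}G(\lambda)$$
exists and is positive definite.

If $g$ is continuous and positive definite, then $G=|\chi|^2g$ is of order $d$, with $G_\nu=S^2g(\nu)$.

For a power series $\psi$, let $\mathbf D_N(\psi)$ be multiplication by $\psi$ modulo $z^N$, acting on polynomials of degree less than $N$ with the $L_2$ norm. Put $\gamma_N=\|\mathbf D_N(\varphi)\|$. The Carathéodory–Fejér theorem (see [14]) states that
$$\min\{\|e\|_\infty:\ e\in H^\infty,\ e\equiv\psi \bmod z^N\}=\|\mathbf D_N(\psi)\|.\tag{3}$$

For $|a|=1$, $g=0$ and the class $\mathcal D_{f0}^2$, this gives Grenander's value $\Delta_N=p\gamma_N^2$. For the upper bound take $E=ea$. For the lower bound take $f=p|x|^2a^*a$, where $x$ is a unit polynomial on which $\mathbf D_N(\varphi)$ attains its norm.

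## 3 Asymptotic method of long-horizon forecasting

### 3.1 The problem without noise

**Lemma 3.1.**

a) $|\varphi_N|\le CN^d$, and $N^{-d}\varphi_N(e^{-i\lambda})\to0$ as $N\omega(\lambda)\to\infty$.

b) $\|\chi\varphi_N\|_\infty=O\big((1+N^{d-1})\log N\big)$.

c) If $d\ge1/2$, then $\langle|\varphi_N|^2\rangle=O(N^{2d-1}\log N)$. For every $d>0$, if $g$ is integrable and $|\chi|^2g$ is bounded, then $\langle|1-\chi\varphi_N|^2\|g\|\rangle=O(N^{2d-1}\log N)$.

*Proof.* The transfer theorem for finitely many algebraic singularities [4, Theorem VI.5] gives
$$\varphi(k)=\sum_\nu C_\nu e^{ik\nu}k^{d_\nu-1}+O(k^{d-2}).\tag{4}$$
The sum runs over all zeros $e^{-i\nu}$ of $\chi$, and $d_\nu\le d$ are their orders.

The contribution of the $\nu$-th term to $\varphi_N$ is at most $CN^{d_\nu}$. When $N|\lambda-\nu|\ge1$, summation by parts also bounds it by
$$C\big(|\lambda-\nu|^{-d_\nu}+N^{d_\nu-1}|\lambda-\nu|^{-1}\big).$$
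The remainder contributes $O((1+N^{d-1})\log N)$. This proves a). Since $|\chi|\le C|\lambda-\nu|^{d_\nu}$, it also proves b).

For c), use $\varphi(k)=O(k^{d-1})$ and Parseval's identity. Apply it to $\varphi_N$ if $d\ge1/2$, and to $\varphi-\varphi_N=(1-\chi\varphi_N)/\chi$ if $d<1/2$. $\Box$

Let $c_d$ be the norm of the Riemann–Liouville integral of order $d$ in $L_2(0,1)$. Part b) of the next lemma is the reason why noise is costly. The least favourable noise-free spectrum has tails $2d/(n\lambda^2)$, so it imitates one more unit root.

**Lemma 3.2.** Let $\ell=1$.

a) $\gamma_n\sim c_dn^d/S$ and $\gamma_{n-1}/\gamma_n=1-O(1/n)$. For large $n$, the singular value $\gamma_n$ of $\mathbf D_n(\varphi)$ is simple, and the others are at most $(1-c)\gamma_n$.

b) The corresponding unit singular polynomials, with $\mathbf D_n(\varphi)x_n=\gamma_ny_n$, satisfy $|x_n|=|y_n|$ on the unit circle. There the functions $n|1-z|^2|x_n(z)|^2$ are uniformly bounded, and they tend to $2d$ as $n|1-z|\to\infty$.

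*Proof.* Consider the symmetric matrices
$$H_n=(\varphi(n-1-i-j)),\qquad H_n'=(\varphi(n-2-i-j)),\qquad 0\le i,j<n .$$
The first is $\mathbf D_n(\varphi)$ with its rows reversed. Their norms are $\gamma_n$ and $\gamma_{n-1}$. Let $(x(j))$ be a nonnegative unit eigenvector of $H_n$ with eigenvalue $\gamma_n$. It gives the coefficients of $x_n$, and its reversal gives those of $y_n$. Hence $|x_n|=|y_n|$.

*Step 1: the limit operator.* Put $k(t)=t_+^{d-1}/\Gamma(d)$ and $k_n(t)=Sn^{1-d}\varphi(\lfloor nt\rfloor)$. In (4) the only term of order $d$ has $\nu=0$ and $C_0=1/(S\Gamma(d))$. So $k_n\to k$ locally in $L_1$.

Identify vectors with step functions on $(0,1)$. Then $Sn^{-d}H_n$ and $Sn^{-d}H_n'$ become integral operators with the symmetric kernels
$$k_n(1-\lfloor nt\rfloor/n-t')\quad\text{and}\quad k_n(1-(\lfloor nt\rfloor+1)/n-t').$$
By the Schur test, both converge in norm, on $L_1$ and on $L_2$, to the operator $\mathsf H$ with kernel $k(1-t-t')$. This operator is compact on both spaces, and its $L_2$ norm is $c_d$.

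The kernel of $\mathsf H^2$ is strictly positive. By the Perron–Jentzsch theorem, its top eigenvalue is simple and has a positive eigenfunction. So $c_d$ is a simple eigenvalue of $\mathsf H$, and all other eigenvalues have smaller modulus. This proves a), except for the ratio.

An $L_1$ eigenfunction of $\mathsf H$ with nonzero eigenvalue is bounded, by repeated use of Young's inequality. Therefore $c_d+\mathsf H$ is invertible on $L_1$.

*Step 2: differences of the eigenvector.* Put $x(n)=0$, $v(j)=x(j+1)-x(j)$ for $0\le j<n$, and $A_n=\sqrt n\,x(0)$. Subtracting consecutive eigenvector equations gives
$$(\gamma_n+H_n')v=-x(0)\,(\varphi(n-1-j))_{j}.$$
By Step 1, $n^{3/2}v(\lfloor nt\rfloor)=-A_n\beta_n(t)$, where
$$\beta_n\to\beta=(c_d+\mathsf H)^{-1}k(1-\cdot)\quad\text{in }L_1 .$$
Consequently,
$$\sqrt n\,x(j)=A_n\Big(1-\int_0^{j/n}\beta_n\Big),\qquad \sqrt n\,(1-z)x_n(z)=A_n\Big(1-\int_0^1\beta_n(t)z^{\lfloor nt\rfloor+1}dt\Big).\tag{5}$$

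The first formula and the normalization show that $A_n\to A\in(0,\infty)$. They also show that $\sqrt n\,x(\lfloor nt\rfloor)$ converges uniformly to an absolutely continuous function $\psi$ with
$$\mathsf H\psi=c_d\psi,\qquad \|\psi\|_2=1,\qquad \psi(0)=A,\qquad \psi(1)=0 .$$

The last integral in (5) is bounded. It tends to zero as $n|1-z|\to\infty$: this is clear when $\beta_n$ is replaced by the indicator of an interval, and follows in general by approximation in $L_1$. The bound also gives
$$\gamma_{n-1}\ge(H_n'x,x)=\gamma_n\sum_jx(j)x(j+1)=\gamma_n\big(1-\tfrac12\|(1-z)x_n\|_2^2\big)=\gamma_n(1-O(1/n)).$$

*Step 3: $A^2=2d$.* Extend $\psi$ by zero and put $\Psi=k*\psi*\psi$. Since $\psi*\psi$ is Lipschitz, $\Psi$ is continuously differentiable. By scaling, $\Psi(L)\le c_dL^d$ for $L>0$, with equality at $L=1$. Hence $\Psi'(1)=d\,c_d$.

For $h>0$, the eigenvalue equation gives $\Psi(1-h)=c_d\int_0^\infty\psi(t)\psi(t+h)\,dt$. Hence also
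$$\Psi'(1)=-c_d\int_0^1\psi\psi'=c_dA^2/2 .\qquad\Box$$

Now let $\ell$ be arbitrary and $N=\ell n$. Write $\varphi(z)=\varphi^0(z^\ell)$, and let $x_n,y_n$ be the polynomials of Lemma 3.2 for $\varphi^0$. The operator $\mathbf D_N(\varphi)$ is a direct sum of $\ell$ copies of $\mathbf D_n(\varphi^0)$. Its top singular pairs are therefore
$$x=x_n(z^\ell)R(z),\qquad y=y_n(z^\ell)R(z),\qquad \deg R<\ell,\quad \|R\|_2=1 .\tag{6}$$
The other singular values are at most $(1-c)\gamma_N$, and $\gamma_N\sim c_dN^d/S$.

Both $\Delta_N$ and $\gamma_N$ are nondecreasing in $N$, and $\gamma_{N+\ell}/\gamma_N=1+O(1/N)$. All our corrections have relative order $N^{-\theta}$ with $\theta<1$. Thus **it suffices to treat $N$ divisible by $\ell$**, which we assume in all proofs below.

### 3.2 The local frequency

Let $\tau$ be a constant multiple of a power of $N$ with exponent in $(0,1)$. Put
$$\rho=\frac{2d\tau}{N},\qquad s=\frac{2\tau}{\ell}\,\frac{1-z^\ell}{1+z^\ell}.$$
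The function $s$ maps the disc into the right half-plane. On the circle,
$$s=iu,\qquad u=\frac{2\tau}{\ell}\tan\frac{\ell\lambda}{2}.$$
The variable $u$ runs once through $\mathbb R$ on each arc $\Omega_\nu=\{|\lambda-\nu|<\pi/\ell\}$, $\nu\in\mathcal M$. We have $\omega\le|u|/\tau$ and $d\lambda\le du/\tau$, with asymptotic equality for bounded $u$.

Since $d\lambda/|1-z^\ell|^2=\tau\,du/(\ell u)^2$, Lemma 3.2 gives, for $x$ as in (6),
$$|x|^2d\lambda=\rho\,Q_N\,\frac{du}{u^2},\qquad Q_N\le C,\qquad Q_N-q_\nu\to0\ \text{ on }\Omega_\nu .\tag{7}$$
Here $q_\nu=|R(e^{-i\nu})|^2/\ell$. The convergence is uniform in $R$ and on compact sets of $u\ne0$. The numbers $q_\nu$ sum to one, and every probability vector arises from some $R$. Splitting the integral at $|u|=\rho$, we also get
$$\langle|x|^2\min(1,|u|)\rangle=O(\rho\log(1/\rho))=o(\sqrt\rho).\tag{8}$$

Write
$$\mathcal J(F)=\frac1{2\pi}\int_{\mathbb R}F(u)\,\frac{du}{u^2}.$$
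Inside $\mathcal J$, functions on the half-plane are evaluated at $iu$. An outer function whose modulus is one near $u=0$ extends analytically across that point. We always normalize it to equal one there.

**Lemma 3.3.** Let $h$ be bounded and analytic in the right half-plane and analytic at $0$, with $h(0)=1$ and $h'(0)$ real. Then $\mathcal J(2\operatorname{Re}(1-h))=-h'(0)$. For a bounded outer function of modulus one near $0$, these assumptions hold, and also $\mathcal J(-\log|h|^2)=-h'(0)$.

*Proof.* Let $U$ be $\operatorname{Re}(1-h)$ or $-\log|h|$, respectively. Then $U(iu)=O(u^2)$ near zero, and for $s>0$
$$U(s)=\frac1\pi\int\frac{s\,U(iu)}{s^2+u^2}\,du .$$
Divide by $s$ and let $s\downarrow0$. $\Box$

### 3.3 The effective noise level

For the rest of Section 3, let $|a|=1$. For a positive definite matrix $G$ and $0<\theta<1$, define $\sigma=\sigma_\theta(G,a)$ by
$$\sigma^{1-\theta}=(1-\theta)\int_0^\infty\Big(y^{-\theta}-\big(a(y+G)^{-1}a^*\big)^\theta\Big)dy .\tag{9}$$
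For $T=1$ this gives $\sigma=G$. In general, Jensen's inequality gives
$$(aG^{-1}a^*)^{-1}\le\sigma\le aGa^* .$$
Both inequalities are strict unless $a$ is an eigenvector of $G$.

Decompose $a=\sum a_k$ into nonzero orthogonal rows with $a_kG=g_ka_k$, and put $\alpha_k=|a_k|^2$. For $t\ge0$, let $\mu(t)\in[0,1]$ be the least $\mu\ge0$ such that $\sum\alpha_k/(\mu+tg_k)\le1$. The sum equals one whenever $\mu(t)>0$. Put
$$\Phi(t)=\sum_k\alpha_k\log(\mu(t)+tg_k)+1-\mu(t).$$
Then $\Phi(0)=0$ and $\Phi(t)=O(\log(1+t))$. The terms containing $\mu'$ cancel on differentiation, so
$$t\Phi'(t)=\sum_k\frac{\alpha_ktg_k}{\mu+tg_k}=1-\mu(t).\tag{10}$$
For $T=G=1$ we have $\mu=(1-t)_+$, and $\Phi(t)=1+\log t$ when $t\ge1$.

The number $(1-\mu(t))/t$ is the length of the interval $\{y>0:\ a(y+G)^{-1}a^*\le t<1/y\}$. Tonelli's theorem therefore gives
$$\int_0^\infty(1-\mu(t))\,t^{\theta-2}dt=\frac{\sigma^{1-\theta}}{\theta(1-\theta)}.$$
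Take $\theta=(2b+1)/(2b+2)$ and $t(u)=|u|^{2b+2}/q$ with $q>0$. A change of variable and integration by parts, using (10), yield
$$\mathcal J(\Phi\circ t)=K,\qquad \mathcal J(1-\mu\circ t)=(1-\theta)K,\qquad K=\frac{(\sigma/q)^{1-\theta}}{\pi\theta(1-\theta)}.\tag{11}$$

Finally, let $t(u)\ge0$ be any measurable function that vanishes near zero and is bounded by a polynomial. Let $h_k$ be the outer functions with
$$|h_k(iu)|^{-2}=\mu(t(u))+t(u)g_k,\qquad\text{and put}\quad w^t=\sum_kh_ka_k .\tag{12}$$
The $h_k$ are bounded, because $\alpha_k|h_k|^2\le1$. On the imaginary axis, $w=w^t$ satisfies
$$|w|\le1,\qquad \mu|w|=\mu,\qquad t\,wGw^*=1-\mu,\qquad (\mu+tG)w^*=\sum_ka_k^*/h_k .\tag{13}$$

### 3.4 Forecasts with a prescribed gain

**Definition 3.1.** A *profile* is a bounded analytic row function $w$ in the right half-plane that is analytic at $0$ and satisfies $w(0)=a$ and $|w(iu)|^2\le(1+\kappa^2u^2)^{-1}$ for some $\kappa>0$. Its *lag* is $L(w)=\mathcal J(2\operatorname{Re}(1-wa^*))$.

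The next lemma says that smoothing with a profile costs no more than lengthening the horizon by $\tau L(w)$.

**Lemma 3.4.** Given profiles $w_\nu$, $\nu\in\mathcal M$, there are functions $E=a\varphi_N+\gamma_Ne_NW_N\in\mathcal E_N$ such that
$$\|E\|_\infty^2\le\gamma_N^2\big(1+\rho\max_\nu L(w_\nu)+o(\rho)\big).\tag{14}$$
The scalar functions $e_N$ are uniformly bounded, and $\limsup_N\sup_{|u|\ge u_0}|e_N|\le1$ for each $u_0>0$. The rows $W_N$ satisfy $|W_N|\le\max_\nu|w_\nu(iu)|$, and $W_N\to w_\nu(iu)$ on $\Omega_\nu$ for fixed $u$.

*Proof.* Put
$$F_\nu(z)=\Big(\frac1\ell\sum_{j<\ell}e^{ij\nu}z^j\Big)^2.$$
Then $\sum_\nu|F_\nu|=1$ on the circle, and $F_\nu(e^{-i\nu'})=\delta_{\nu\nu'}$. Define
$$W=W_N=\sum_\nu F_\nu(z)w_\nu(s),\qquad v=1-Wa^* .$$
The stated properties of $W_N$ are immediate.

Near $u=0$, the first two derivatives of $W$ in $u$ are bounded uniformly in $N$. Also $W=a$ at $u=0$, and $\operatorname{Re}v\ge0$. Therefore
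$$|W-a|\le C\min(1,|u|),\qquad \operatorname{Re}v\le C\min(1,u^2),\qquad 1-|W|^2\ge c|W-a|^2 .\tag{15}$$

*Step 1: the norm $\tilde\gamma=\|\mathbf D_N(\varphi(1+v))\|$.* Lemma 3.1 a) and (15) give
$$\|\mathbf D_N(\varphi v)\|\le\|\varphi_Nv\|_\infty=o(\gamma_N).$$
In particular, $\tilde\gamma\sim\gamma_N$. Write $\mathbf D_N(\varphi(1+v))$ as a $2\times2$ block operator with respect to the top right and left singular spaces (6) and their complements.

The block between the complements has norm at most $(1-c)\gamma_N$.

Because $|x|=|y|$, both off-diagonal blocks have squared norm at most $\sup_x\langle|\varphi_Nvx|^2\rangle$. This is $o(\gamma_N^2\rho)$, by (7), (15), Lemma 3.1 a) and dominated convergence.

The main block has norm $\gamma_N\|I+A\|$, where $A$ is the compression of multiplication by $v$ to the top right singular space. Thus $(Ax,x)=\langle v|x|^2\rangle$, and $\|A\|^2=o(\rho)$ by (8). By (7) and (15), uniformly in $x$,
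$$2\operatorname{Re}(Ax,x)=\rho\sum_\nu q_\nu L(w_\nu)+o(\rho).$$
Hence $\|I+A\|^2\le1+\rho\max_\nu L(w_\nu)+o(\rho)$.

If the diagonal blocks of an operator have norms at most $m_1>m_2$, and the off-diagonal blocks have norms at most $m_3$, then its norm is at most $m_1+m_3^2/(m_1-m_2)$. So $\tilde\gamma^2$ is bounded by the right side of (14).

*Step 2: the forecast.* By (3), choose $e\equiv\varphi(1+v)\bmod z^N$ with $\|e\|_\infty=\tilde\gamma$. Put
$$\gamma_Ne_N=e-(1+v)\varphi_N .$$
This function is divisible by $z^N$, so $E\in\mathcal E_N$. The properties of $e_N$ follow from Lemma 3.1 a).

Write $W=(1-v)a+W'$ with $W'\perp a$. Then
$$E=\big(e(1-v)+v^2\varphi_N\big)a+\big(e-(1+v)\varphi_N\big)W' .$$
Since $|v|^2+|W'|^2=|W-a|^2$, it follows from (15) that
$$|E|^2\le\tilde\gamma^2|W|^2+C\gamma_N|\varphi_N|\,|W-a|^2\le\tilde\gamma^2-\big(c\tilde\gamma^2-C\gamma_N|\varphi_N|\big)|W-a|^2 .$$
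By Lemma 3.1 a), the last bracket is nonnegative when $N\omega$ exceeds a fixed constant. Elsewhere $|W-a|^2=O(\rho^2)$. This proves (14). $\Box$

### 3.5 Unfavourable spectral densities

**Lemma 3.5.** Fix $R$ in (6), positive definite matrices $G_\nu$, and bounded functions $t_\nu\ge0$ with compact supports in $\mathbb R\setminus\{0\}$. Let $\Phi_\nu$ correspond to $G_\nu$. Suppose that a matrix function $G$, possibly depending on $N$, satisfies
$$G\ge p|x|^2t_\nu(u)G_\nu\quad\text{on }\Omega_\nu,\ \nu\in\mathcal M .\tag{16}$$
Then there are bounded densities $f_N\in\mathcal D_{f0}^2$ such that, uniformly in $E\in\mathcal E_N$,
$$\langle Ef_NE^*\rangle+\langle\tilde EG\tilde E^*\rangle\ge p\gamma_N^2\Big(1+\rho\sum_\nu q_\nu\mathcal J(\Phi_\nu\circ t_\nu)+o(\rho)\Big).\tag{17}$$
This holds both for $\tilde E=E$ and for $\tilde E=E-a\varphi$.

*Proof.* Apply (12) to $G_\nu,t_\nu$, obtaining $\mu_\nu$, $h_{\nu k}$ and $w_\nu$. Since $t_\nu$ is bounded, the column $Z_\nu=\sum_ka_{\nu k}^*/h_{\nu k}$ is bounded and analytic, and $Z_\nu(0)=a^*$. Put
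$$Z=\sum_\nu F_\nu(z)Z_\nu(s).$$
On $\Omega_\nu$ define
$$Z''=t_\nu G_\nu w_\nu^*,\qquad Z'=Z-Z'',\qquad \mu=\mu_\nu(t_\nu(u)).$$
By (13), $|Z'|\to\mu$ for fixed $u$. Near $u=0$ we have $Z'=Z=a^*+O(|u|)$. Hence, by (8),
$$m_N:=\langle|x|^2|Z'|\rangle=1+o(\sqrt\rho).$$
Define
$$f_N=\frac{p|x|^2}{m_N}\,\frac{Z'Z'^*}{|Z'|},$$
with $f_N=0$ where $Z'=0$. Then $f_N\in\mathcal D_{f0}^2$.

Completing squares, and using $|y|=|x|$, (16) and (13), we obtain the pointwise inequalities
$$p^{-1}Ef_NE^*\ge2\gamma_N\operatorname{Re}(\bar yxEZ')-m_N\gamma_N^2|x|^2|Z'|,$$
$$p^{-1}\tilde EG\tilde E^*\ge2\gamma_N\operatorname{Re}(\bar yx\tilde EZ'')-\gamma_N^2|x|^2(1-\mu).$$
On the support of $Z''$ we have $|\varphi|\le C\tau^d=o(\gamma_N)$, and $\langle|x|^2|Z''|\rangle=O(\rho)$. So replacing $\tilde E$ by $E$ on the right changes the integral by $o(\gamma_N^2\rho)$, uniformly in $E$.

The analytic function $xEZ$ has the same first $N$ coefficients as $\varphi\cdot xaZ$. Since $\mathbf D_N(\varphi)^*y=\gamma_Nx$, we get
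$$\langle\bar yxEZ\rangle=\gamma_N\langle|x|^2aZ\rangle ,$$
which does not depend on $E$.

Add the two inequalities and integrate. As $m_N^2=2m_N-1+o(\rho)$, the left side of (17) is at least
$$p\gamma_N^2\big(1+\langle|x|^2\Lambda\rangle+o(\rho)\big),\qquad \Lambda=2\operatorname{Re}aZ-2|Z'|-(1-\mu).$$
The function $\Lambda$ is uniformly bounded. Near $u=0$ it equals $2(\operatorname{Re}aZ-|Z|)=O(u^2)$. For fixed $u$ on $\Omega_\nu$, it tends to
$$\sum_k\alpha_{\nu k}\,2\operatorname{Re}(1/h_{\nu k}-1)+1-\mu .$$
By Lemma 3.3, applied to the outer functions $1/h_{\nu k}$, the $\mathcal J$-integral of this limit is $\mathcal J(\Phi_\nu\circ t_\nu)$. Now (7) and dominated convergence give (17). $\Box$

## 4 Minimax (robust) forecasting at long horizons

Put
$$\Pi_N(p,\Sigma,\theta)=\frac{\gamma_N^2\,\Sigma^{1-\theta}}{\pi\theta(1-\theta)}\Big(\frac{2dp}{N}\Big)^\theta\asymp N^{2d-\theta}.$$

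### 4.1 Minimax error in the classes $\mathcal D_0$ with a known noise density

Let $|a|=1$ and let $G$ be of order $b\ge0$. Put
$$\theta=\frac{2b+1}{2b+2},\qquad \sigma_\nu=\sigma_\theta(G_\nu,a),\qquad \Sigma=\sum_{\nu\in\mathcal M}\sigma_\nu,\qquad \tau=\Big(\frac N{2dp}\Big)^{1/(2b+2)} .$$
Choose $R$ with $q_\nu=\sigma_\nu/\Sigma$, and put $t_\nu(u)=|u|^{2b+2}/q_\nu$. The constant $K$ in (11) is then the same for all $\nu$. Moreover,
$$p\rho=\tau^{-2b-1},\qquad p\gamma_N^2\rho K=\Pi_N(p,\Sigma,\theta)=:\Pi_N .$$
Below, $o_\kappa(1)$ denotes a quantity that tends to zero when first $N\to\infty$ and then $\kappa\to0$.

*Lower bound.* By (7), uniformly on compact sets of $u\neq0$ in $\Omega_\nu$,
$$p|x|^2\sim q_\nu\tau^{-2b}u^{-2},\qquad \tau^{2b}G\to|u|^{2b}G_\nu .$$
So (16) holds for large $N$ with the functions $(1-\kappa)t_\nu\mathbf 1_{\{\kappa<|u|<1/\kappa\}}$. Lemma 3.5, monotone convergence and (11) give densities $f_N\in\mathcal D_{f0}^2$ such that
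$$\langle Ef_NE^*\rangle+\langle\tilde EG\tilde E^*\rangle\ge p\gamma_N^2+(1+o_\kappa(1))\Pi_N\quad\text{for all }E\in\mathcal E_N .\tag{18}$$

*Upper bound.* Apply (12) to $G_\nu$ and $t_\nu\mathbf 1_{\{|u|>\kappa\}}$. Multiply the resulting row by $(1+\kappa s)^{-m}$, where $m=b+d+1$. This gives profiles $w_\nu$. By Lemma 3.3 and (11), as $\kappa\to0$,
$$L(w_\nu)=m\kappa+\mathcal J\big(\mathbf 1_{\{|u|>\kappa\}}(\Phi_\nu-1+\mu_\nu)\circ t_\nu\big)\to\theta K .$$
By (13) and (11),
$$\frac1{2\pi}\int|u|^{2b}w_\nu G_\nu w_\nu^*\,du\le q_\nu(1-\theta)K+O(\kappa^{2b+1}).$$
Take $E$ from Lemma 3.4. We have $\|G\|\le C|u/\tau|^{2b}$, and $|u|^{2b}(1+\kappa^2u^2)^{-m}$ is integrable. Passing to the variable $u$ and using dominated convergence, we obtain
$$p\|E\|_\infty^2+\langle(E-a\varphi_N)G(E-a\varphi_N)^*\rangle\le p\gamma_N^2+(1+o_\kappa(1))\Pi_N .\tag{19}$$
Since $m\ge d$, for fixed $\kappa$ we also have
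$$\|\chi(E-a\varphi_N)\|_\infty=O(\gamma_N\tau^{-d}).\tag{20}$$

Now let $G=|\chi|^2g$, where $g$ is the noise density, and let $b>0$.

*The class $\mathcal D_{f0}^2$.* With $\tilde E=E-a\varphi$, the left side of (18) is $\Delta(E;f_N,g)$. For the upper bound, use $\langle EfE^*\rangle\le p\|E\|_\infty^2$ and
$$a-\chi E=a(1-\chi\varphi_N)-\chi(E-a\varphi_N).\tag{21}$$
By Lemma 3.1 c), the first term has squared $L_2(g)$ norm $o(\Pi_N)$. Minkowski's inequality and (19) then give the matching bound.

*The class $\mathcal D_{f0}^4$.* Multiplying all sequences by $B_1^{1/2}$ reduces this class to $\mathcal D_{f0}^2$.

*The class $\mathcal D_{f0}^1$.* Here $a\neq0$ is arbitrary, and we put $p=aPa^*$. A forecast $E=ea$ has the error of the scalar problem with densities $afa^*$ and $aga^*$. This gives the upper bound with $\sigma_\nu=aG_\nu a^*$.

For the lower bound, put $v=Pa^*/p$ and $P'=P-pvv^*$. Then $av=1$, $P'\ge0$ and $aP'=0$. For any scalar density $f_0$ with $\langle f_0\rangle=p$, the density $f=f_0vv^*+P'$ belongs to $\mathcal D_{f0}^1$.

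Write $\tilde E=E-a\varphi=(\tilde Ev)a+E'$, so that $E'v=0$. Then
$$EP'E^*=E'PE'^*,\qquad \tilde EG\tilde E^*\ge(1-\kappa)|\tilde Ev|^2aGa^*-\kappa^{-1}E'GE'^* .$$
Since $b>0$, we have $G\le\kappa P$ on a neighbourhood $\Omega$ of $\mathcal M$. Hence
$$\Delta(E;f,g)\ge\Delta\big(Ev;\,f_0,\,(1-\kappa)\mathbf 1_\Omega\,aga^*\big).$$
The right side is an error in the scalar problem. Apply the scalar result and let $\kappa\to0$.

*The class $\mathcal D_{f0}^3$, with $a$ the $k$-th coordinate vector.* The same upper bound applies. The lower bound follows because this class contains $\mathcal D_{f0}^1$ with $P=\operatorname{diag}(p_1,\dots,p_T)$.

We have proved the main result.

**Theorem 4.1.** Let the noise have a known integrable density $g$ such that $G=|\chi|^2g$ is of order $b>0$. Put $\theta=(2b+1)/(2b+2)$. Then, as $N\to\infty$,
$$\Delta_N=p\gamma_N^2+(1+o(1))\,\frac{\gamma_N^2}{\pi\theta(1-\theta)}\Big(\frac{2dp}{N}\Big)^\theta\Big(\sum_{\nu\in\mathcal M}\sigma_\nu\Big)^{1-\theta},\tag{22}$$
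in each of the following cases.

| Class | Target vector | $p$ | $\sigma_\nu$ |
|---|---|---|---|
| $\mathcal D_{f0}^1$ | $a\ne0$ | $aPa^*$ | $aG_\nu a^*$ |
| $\mathcal D_{f0}^2$ | $aa^*=1$ | $p$ | $\sigma_\theta(G_\nu,a)$ |
| $\mathcal D_{f0}^3$ | $k$-th coordinate vector | $p_k$ | $(G_\nu)_{kk}$ |
| $\mathcal D_{f0}^4$ | $aB_1^{-1}a^*=1$ | $p$ | $\sigma_\theta(B_1^{1/2}G_\nu B_1^{1/2},aB_1^{-1/2})$ |

**Corollary 4.1.** If $g$ is continuous and positive definite, then in these cases
$$\Delta_N-p\gamma_N^2\asymp N^{(4d^2+2d-1)/(2d+2)} .$$
The price of noise therefore tends to infinity for $d>(\sqrt5-1)/4$ and to zero for $d<(\sqrt5-1)/4$.

**Remark 4.1.** Suppose that one season is forecast and that its noise is correlated, at a dominant frequency, with the noise of the other seasons. If the power of each season is prescribed, the other seasons give no gain at the order of (22). If only the total power is prescribed, they strictly reduce the constant, by the inequality following (9).

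### 4.2 Minimax error in the classes $\mathcal D_0\times\mathcal D_V^U$ and for cointegrated sequences

Consider the strip class
$$\mathcal D_{Vg}^{U1}=\{g:\ V\le g\le U,\ \langle g\rangle=Q\}.$$
The error (2) increases with $g$, so the upper bound for $g=U$ holds throughout the class.

Suppose that the class contains a density $g_0$ for which $g_0-V$ is positive definite on a set of positive measure. Then $g_0-V\ge cI$ on a set $\Omega'$ of positive measure at a positive distance from $\mathcal M$. Replace $g_0$ by $U$ on a small neighbourhood of $\mathcal M$, and restore the integral by subtracting a constant matrix on $\Omega'$. If the neighbourhood is small enough, the new density lies in the class. It has the same limits $G_\nu$ as $U$, so Theorem 4.1 gives the matching lower bound.

**Theorem 4.2.** Let $U$ be integrable, let $|\chi|^2U$ be of order $b>0$, and let a density $g_0$ as above exist. Then (22) holds in the classes $\mathcal D_{f0}^k\times\mathcal D_{Vg}^{U1}$, $k=1,\dots,4$, for the targets of Theorem 4.1, with $G=|\chi|^2U$. In particular, neither term depends on $V$ or $Q$.

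Next let $\vec\zeta$ be cointegrated with $\vec\xi$ in the sense of [12, Definition 3.1]. That is, $\vec\zeta-\alpha\vec\xi$ is stationary for some constant $\alpha\ne0$. Dividing the observations by $\alpha$ turns the residual into additive noise, and Theorem 4.1 gives the following.

**Corollary 4.2.** Let $\alpha$ be known, and let $\vec\zeta-\alpha\vec\xi$ be uncorrelated with $\vec\xi$ and have a known density $g$. Suppose that $|\chi|^2g$ is bounded and that, for some $D<\min(d,1/2)$,
$$|\lambda-\nu|^{2D}g(\lambda)\to g_\nu>0\quad\text{as }\lambda\to\nu,\qquad \nu\in\mathcal M .$$
Then, in the cases of Theorem 4.1, formula (22) holds for forecasts based on $\vec\zeta$, with $b=d-D$ and $G_\nu=S^2g_\nu/|\alpha|^2$.

Thus $\theta$ depends only on the gap $d-D$ between the integration orders of the sequence and of the residual.

### 4.3 Minimax error in the classes $\mathcal D_0\times\mathcal D_{1\delta}$ and $\mathcal D_\varepsilon\times\mathcal D_{1\delta}$

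Let $|a|=1$ and $\delta>0$, and let $f_1,g_1$ be bounded densities. Consider the classes
$$\mathcal D_{g1\delta}^1=\{g:\ \langle|\operatorname{Tr}(g-g_1)|\rangle\le\delta\},$$
$$\mathcal D_{f\varepsilon}^1=\{f:\ \operatorname{Tr}f\ge(1-\varepsilon)\operatorname{Tr}f_1,\ \langle\operatorname{Tr}f\rangle=p\}.$$
Only traces are constrained, and
$$\Delta(ea;f,g)\le\Delta(e;\operatorname{Tr}f,\operatorname{Tr}g),\qquad \Delta(E;f_0a^*a,g_0a^*a)=\Delta(Ea^*;f_0,g_0).$$
So we may assume $T=1$ and $a=1$.

*The class $\mathcal D_{f0}^2\times\mathcal D_{g1\delta}^1$.* Choose
$$\tau^{2d+1}=\frac{\pi\delta S^2N}{2dp},\qquad\text{so that}\qquad \delta S^2\tau^{-2d}=\frac{p\rho}{\pi}.$$
Throughout the class,
$$\Delta(E;f,g)\le p\|E\|_\infty^2+\delta\|1-\chi E\|_\infty^2+\langle|1-\chi E|^2g_1\rangle .$$
Apply Lemma 3.4 with every $w_\nu$ equal to $h/(1+\kappa s)$, where $h$ is outer and $|h(iu)|=\min(1,|u|^{-d})$. By Lemma 3.3, the lag is $\kappa+2d/\pi$.

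We have $|\chi|\le C|u/\tau|^d$ everywhere, and $|\chi|\sim S|u/\tau|^d$ for bounded $u$. Considering small, intermediate and large $|u|$ separately gives
$$\|\chi e_NW_N\|_\infty\le(1+o(1))S\tau^{-d},\qquad \langle|\chi e_NW_N|^2\rangle=O(\tau^{-2d-1}).$$
By Lemma 3.1 b), the first term of (21) is uniformly $o(\gamma_N\tau^{-d})$, because $\gamma_N\tau^{-d}\asymp N^{2d^2/(2d+1)}$. Therefore
$$\overline\Delta_N\le p\gamma_N^2\Big(1+\rho\,\frac{2d+1}{\pi}+\rho\,o_\kappa(1)\Big).$$

For the lower bound, take $q_0=1$, all $G_\nu=1$, $t_0=|u|^{2d}\mathbf 1_{\{1<|u|<1/\kappa\}}$, and $t_\nu=0$ for $\nu\ne0$. Define $G$ by equality in (16), and put $g=g_1+G/|\chi|^2$. By (7),
$$\langle g-g_1\rangle\sim p\rho\,\tau^{2d}S^{-2}\,\frac{1-\kappa}{\pi}=(1-\kappa)\delta .$$
So $g$ is admissible for large $N$. As $\kappa\to0$,
$$\mathcal J(\Phi\circ t_0)\to\frac1\pi\int_1^\infty\frac{1+2d\log u}{u^2}\,du=\frac{2d+1}\pi .$$
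Lemma 3.5 now gives the matching bound.

**Theorem 4.3.** Let $|a|=1$, $\delta>0$, and let $g_1$ be bounded. In the class $\mathcal D_{f0}^2\times\mathcal D_{g1\delta}^1$,
$$\Delta_N=p\gamma_N^2+(1+o(1))\,(2d+1)\,\gamma_N^2\,(\delta S^2)^{\frac1{2d+1}}\Big(\frac{2dp}{\pi N}\Big)^{\frac{2d}{2d+1}} .$$

*The class $\mathcal D_{f\varepsilon}^1\times\mathcal D_{g1\delta}^1$.* Suppose that $d>1/2$ and that $G=(1-\varepsilon)f_1$ is of order $b=0$. Suppose also that $p'=p-\langle G\rangle>0$. The admissible signal densities are $f=G+f'$, where $f'\ge0$ and $\langle f'\rangle=p'$.

We use Subsection 4.1 with $p'$ in place of $p$. Inequality (18) with $\tilde E=E$ gives a lower bound, even without noise.

For the upper bound use (19). By Lemma 3.1 c), replacing $E-\varphi_N$ by $E$ there costs $o(\Pi_N)$. Here $\tau\asymp N^{1/2}$. So by (20), (21) and Lemma 3.1 b), the noise contributes at most
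$$(\langle g_1\rangle+\delta)\,\|1-\chi E\|_\infty^2=O\big(N^d+(1+N^{2d-2})\log^2N\big)=o(N^{2d-1/2}).$$

**Theorem 4.4.** Let $|a|=1$ and $d>1/2$. Let $f_1,g_1$ be bounded, and let $(1-\varepsilon)\operatorname{Tr}f_1$ be continuous and positive at the points of $\mathcal M$. Suppose that $p'=p-(1-\varepsilon)\langle\operatorname{Tr}f_1\rangle>0$. In the class $\mathcal D_{f\varepsilon}^1\times\mathcal D_{g1\delta}^1$,
$$\Delta_N=p'\gamma_N^2+(1+o(1))\,\frac{4\gamma_N^2}{\pi}\Big(\frac{2dp'(1-\varepsilon)}{N}\sum_{\nu\in\mathcal M}\operatorname{Tr}f_1(\nu)\Big)^{1/2}.$$

In this class the known part of the signal determines the second term, and the observation noise affects neither term.

**Example 4.1.** Let $T=1$ and $\chi(B)=1-B$. Then
$$\gamma_N=\Big(2\sin\frac{\pi}{4N+2}\Big)^{-1}.$$
For a random walk with step variance $p$, observed in white noise of variance $\sigma$, the optimal error lies between $Np$ and $Np+\sigma$. If only the variance $p$ of the increments is known, Theorem 4.1 gives
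$$\Delta_N=\frac{4p}{\pi^2}N^2+(1+o(1))\,\frac{64\cdot2^{3/4}}{3\pi^3}\,p^{3/4}\sigma^{1/4}N^{5/4}.$$
If, in addition, the noise is known only to have variance at most $\sigma$, Theorem 4.3 gives
$$\Delta_N=\frac{4p}{\pi^2}N^2+(1+o(1))\,\frac{12}{\pi^2}\Big(\frac2\pi\Big)^{2/3}p^{2/3}\sigma^{1/3}N^{4/3}.$$

**Example 4.2.** Let $T=1$, and let $g$ be known, continuous and positive. For $\chi(B)=1-B^{12}$, the price of noise has order $N^{5/4}$ and depends on the sum of $g$ over all twelve seasonal frequencies. For the airline operator $(1-B)(1-B^{12})$, it has order $N^{19/6}$, and its leading term depends on $g$ only through $g(0)$.

## 5 Conclusions

We have found two-term expansions of the minimax forecast error for sequences with periodically stationary GM increments observed with noise. The least favourable noise-free sequence imitates an additional unit root. A robust forecast must respond to it and therefore amplifies the noise. Smoothing reduces this amplification but introduces a lag, and the balance between the two effects gives the second term.

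Under the conditions of Section 4, this term has relative order $N^{-\theta}$, where:

- $\theta=(2b+1)/(2b+2)$ for known noise, the strip class and cointegrated sequences;
- $\theta=2d/(2d+1)$ for the $L_1$-neighbourhood;
- $\theta=1/2$ for the contaminated signal.

The forecasts and densities constructed in Section 3 attain the constants as the cut-off $\kappa$ tends to zero.

The results concern a single future block and large $N$. They do not identify exact least favourable densities at a finite horizon. We have not treated general functionals, the remaining matrix variants of the strip, neighbourhood and contamination classes, or constraints on the density of the observed cointegrated sequence.

## References

1. G. E. P. Box and G. M. Jenkins, *Time Series Analysis: Forecasting and Control*, Holden-Day, 1970.
2. A. Böttcher and P. Dörfler, On the best constants in inequalities of the Markov and Wirtinger types for polynomials on the half-line, *Linear Algebra Appl.* 430 (2009), 1057–1069.
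3. A. Böttcher and J. Virtanen, Norms of Toeplitz matrices with Fisher–Hartwig symbols, *SIAM J. Matrix Anal. Appl.* 29 (2007), 660–671; arXiv:math/0606016.
4. P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.
5. J. Franke, Minimax-robust prediction of discrete time series, *Z. Wahrsch. Verw. Gebiete* 68 (1985), 337–364.
6. E. G. Gladyshev, Periodically correlated random sequences, *Soviet Math. Dokl.* 2 (1961), 385–388.
7. U. Grenander, A prediction problem in game theory, *Ark. Mat.* 3 (1957), 371–379.
8. A. Guionnet and M. Maïda, A Fourier view on the R-transform and related asymptotics of spherical integrals, *J. Funct. Anal.* 222 (2005), 435–490.
9. Y. Hosoya, Robust linear extrapolations of second-order stationary processes, *Ann. Probab.* 6 (1978), 574–584.
10. S. A. Kassam and H. V. Poor, Robust techniques for signal processing: a survey, *Proc. IEEE* 73 (1985), 433–481.
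11. M. Luz and M. Moklyachuk, Minimax-robust forecasting of sequences with periodically stationary long memory multiple seasonal increments, arXiv:2007.11581, 2020.
12. M. Luz and M. Moklyachuk, Robust forecasting of sequences with periodically stationary long memory multiplicative seasonal increments observed with noise and cointegrated sequences, *Stat. Optim. Inf. Comput.* 10 (2022), 295–338; arXiv:2511.04905.
13. R. H. Middleton, Trade-offs in linear control system design, *Automatica* 27 (1991), 281–292.
14. D. Sarason, Generalized interpolation in $H^\infty$, *Trans. Amer. Math. Soc.* 127 (1967), 179–203.
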